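# HOW MUCH MEMORY DOES A CHANGING WORLD REQUIRE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision maker with $n$ memory states tracks a binary state that switches with probability $\alpha$, using symmetric binary signals of accuracy $\gamma$. Monte and Said showed that two memory states deliver the Bayesian payoff when $\alpha\ge\gamma(1-\gamma)$. We study the remaining environments, allowing all time-invariant randomized memory systems. For every $\gamma$, the possible values of the smallest memory that delivers the Bayesian payoff are exactly $2,6,8,10,\dots$ and $\infty$. The value is $\infty$ for all but countably many $\alpha<\gamma(1-\gamma)$. Our main result is a formula for the optimal $n$-state error rate, for fixed $\gamma$ and $\alpha\to0$, with relative error $O(1/\log(1/\alpha))$ uniformly in $n$. Let $\Lambda$ be the logarithm of $1/\alpha$ to the base $\gamma/(1-\gamma)$. In this limit, about $\Lambda$ states separate an unbounded multiple of the Bayesian error rate from a bounded one. A payoff within $O(\alpha)$ of the Bayesian payoff is attainable if and only if $n\ge2\Lambda-O(1)$.

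**Keywords:** Bounded memory, Hidden Markov model, Finite automata, Confirmatory bias.

**JEL Classification:** C61, D81, D83.

## 1. Introduction

This paper asks how large a memory must be if its owner is to perform as well as a Bayesian, or nearly as well, when the state of the world keeps changing.

For an illustration, think of a lender who keeps one record about a borrower, namely a grade on a scale with $n$ levels. The borrower is either sound or weak, and occasionally moves from one condition to the other. Each month brings a noisy report, after which the lender may revise the grade. A short scale forgets good evidence too quickly. The lender can compensate by revising reluctantly, but then she is slow to notice real changes. How many grades does she need, and what does she lose by having fewer?

Monte and Said (2014) formulate this problem with a switching probability $\alpha$ and a signal accuracy $\gamma$. Their Theorem 1 shows that two memory states achieve the Bayesian payoff when $\alpha\ge\gamma(1-\gamma)$. They also find the best symmetric and monotone memories with two and three states. They leave open the size of the loss relative to a Bayesian (their footnote 9).[^1] We work in their model, but impose neither symmetry nor monotonicity on the memory and allow any number of states.

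Our first result extends their Theorem 1 to all parameters by identifying the smallest memory that achieves the Bayesian payoff exactly. When their condition fails, three, four or five states never suffice. Each even number from six onward is the exact requirement in some environment. These environments are exceptional, however: given $\gamma$, no finite memory suffices for all but countably many $\alpha<\gamma(1-\gamma)$.[^2]

Our second and main result measures the loss in stable environments. Fix $\gamma$, and put $\lambda=\gamma/(1-\gamma)$ and $\Lambda=\log_\lambda(1/\alpha)$. As $\alpha\to0$, we determine the optimal error rate up to a factor $1+O(1/\Lambda)$, simultaneously for all $n\ge2$. Two limiting cases were known. Hellman and Cover (1970) showed that the infimal $n$-state error rate in an unchanging world is $1/(1+\lambda^{n-1})$. Khasminskii and Zeitouni (1996) found the error rate of the Bayesian filter under rare switching, which here is asymptotic to $\alpha\Lambda/(2\gamma-1)$. Our formula joins the two and displays two thresholds:

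- The Hellman–Cover value remains asymptotically correct exactly when $\alpha n^2\lambda^n\to0$, that is, until $n$ reaches about $\Lambda-2\log_\lambda\Lambda$.
- With $n\sim c\Lambda$ and $1<c<2$, the error rate is asymptotically an explicit multiple $K(c)>1$ of the Bayesian one. The multiple reaches one at $c=2$.

To our knowledge, neither the formula nor these thresholds have appeared before.[^3] The main step is a lower bound that holds for every memory system. It starts from the Hellman–Cover idea of ordering memory states by likelihood ratio and balancing probability flows across a cut. We then turn the cut inequalities into a covering problem, which we solve accurately enough to obtain the sharp constant.

[^1]: Numbering refers to their version of August 5, 2013.

[^2]: The threshold $\alpha=\gamma(1-\gamma)$ for the optimality of following the last signal is known in the filtering literature; see Ordentlich and Weissman (2006) and Lathouwers and Bechhoefer (2017). Chatterjee, Guryev, and Hu (2022) characterize when finite memory permits optimal inference in a related changing-world model with one decision at a random date. Counting states through a partition of beliefs is an argument in the style of Nerode (1958), used for decision problems by Chatterjee and Hu (2023). We claim no novelty for that method.

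[^3]: Halpern, Pass, and Seeman (2012) show, in a related model, that a simple automaton becomes optimal as switching vanishes and memory grows. Pambukyan and Nersisyan (2026) compare sliding-window and other linear rules with the Bayesian filter under rare switching. Kutay, Eryilmaz, and Shroff (2026) give general lower bounds on the loss from finite memory in discounted problems. For the unchanging case, see Wilson (2014) and the survey of Berg, Ordentlich, and Shayevitz (2023).

## 2. Model

The state $\omega_t\in\{H,L\}$ is a Markov chain that switches with probability $\alpha\in(0,\frac12)$ in each period. In period $t$ the decision maker guesses $\omega_t$. She earns one with probability $\gamma\in(\frac12,1)$ if she is right, and with probability $1-\gamma$ if she is wrong. Whatever her guess, the outcome amounts to a conditionally independent signal $s_t\in\{H,L\}$ that equals $\omega_t$ with probability $\gamma$. If $e$ is her expected long-run frequency of wrong guesses, her limit-of-means payoff is
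$$U=\gamma-(2\gamma-1)e .$$
We therefore work with the *error rate* $e$. Throughout,
$$p:=\gamma,\qquad q:=1-\gamma,\qquad \lambda:=\frac pq,\qquad \beta:=\frac{\alpha}{1-2\alpha},\qquad \Lambda:=\log_\lambda\frac1\alpha .$$

**Definition.** A *memory system* consists of a finite set $\mathcal M$, an initial distribution on $\mathcal M$, stochastic matrices $\varphi^H$ and $\varphi^L$, and an action rule $a:\mathcal M\to\{H,L\}$. In memory state $m_t$ the decision maker guesses $a(m_t)$, and then draws $m_{t+1}$ from $\varphi^{s_t}(m_t,\cdot)$.[^4]

Let $e_n$ be the infimal error rate over systems with at most $n$ states, and let $e_\infty$ be the error rate of an unconstrained Bayesian. The memory moves according to $P:=p\varphi^H+q\varphi^L$ when the state is $H$, and according to $Q:=q\varphi^H+p\varphi^L$ when it is $L$. A *steady state* is a stationary distribution of $(m_t,\omega_t)$. We describe it by the conditional distributions $x$ and $y$ of $m_t$ given $\omega_t=H$ and $\omega_t=L$.

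**Lemma 1.** *Distributions $x$ and $y$ form a steady state if and only if*
$$xP-x=\beta(x-y)=y-yQ. \tag{1}$$
*Moreover, $e_n$ is attained. It is the minimum of $\frac12\sum_m\min\{x(m),y(m)\}$ over all $n$-state transition rules and their steady states.*

**Proof.** Stationarity says that $x=(1-\alpha)xP+\alpha yQ$ and $y=(1-\alpha)yQ+\alpha xP$. Taking the sum and the difference gives $x+y=xP+yQ$ and $x-y=(1-2\alpha)(xP-yQ)$, which together are equivalent to (1).

The long-run average distribution of $(m_t,\omega_t)$ is always a steady state. Conversely, every recurrent class has the form $\mathcal M'\times\{H,L\}$, because either state of the world can follow any transition (see also Monte and Said, Lemma 3). So every steady state arises from some initial distribution on $\mathcal M$. The best action in state $m$ is $H$ if $x(m)>y(m)$ and $L$ otherwise, which gives the stated error rate. The solutions $(\varphi^H,\varphi^L,x,y)$ of (1) form a compact set. □

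[^4]: This is the timing in Section 2 of Monte and Said. Their equation (3) lets the memory see $s_t$ before the guess. The resulting error rate $e'$ satisfies $e=\alpha+(1-2\alpha)e'$, so the two conventions rank all rules identically.

## 3. Minimal Memory for Exact Optimality

We measure a belief $\rho=\Pr(\omega_t=H)$ by its log odds $u=\log_\lambda\frac{\rho}{1-\rho}$. After a signal, the Bayesian's log odds for the next period are $F_H(u)=f(u+1)$ or $F_L(u)=f(u-1)$, where
$$f(u):=\log_\lambda\frac{(1-\alpha)\lambda^u+\alpha}{\alpha\lambda^u+1-\alpha},\qquad f'(u)=\frac{1-2\alpha}{\alpha^2+(1-\alpha)^2+\alpha(1-\alpha)(\lambda^u+\lambda^{-u})}.$$
Thus $f$ is odd, bounded, strictly increasing and concave on $[0,\infty)$. It is a contraction with modulus $1-2\alpha$.

Let $\bar u>0$ be the fixed point of $F_H$, and let $I:=(-\bar u,\bar u)$. Both $F_H$ and $F_L$ map $I$ into itself. Rearranging the inequality $f(2)\le1$ shows that
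$$\bar u\le1\iff\alpha\ge\gamma(1-\gamma).$$
For a finite word $w$ of signals, let $F_w$ be the update after observing $w$.

**Lemma 2.** *Extend a steady state to a stationary process indexed by $t\in\mathbb Z$. Let $\rho_t$ and $u_t$ be the belief and log odds given all signals before $t$. The error rate of the memory system is*
$$e=e_\infty+\mathbb E\big[\,|2\rho_t-1|\,\mathbf 1\{a(m_t)\text{ is the less likely state under }\rho_t\}\big]. \tag{2}$$
*Moreover, $e_n\downarrow e_\infty$. If $\bar u\ge1$, then $u_t$ lies in any given open subinterval of $I$ with positive probability.*

**Proof.** Since $f$ is a bounded contraction, the log odds obtained by applying the last $j$ signals to any starting value differ from $u_t$ by $O((1-2\alpha)^j)$. Hence $e_\infty=\mathbb E\min\{\rho_t,1-\rho_t\}$, and this rate is achieved by updating from any starting value. A system that stores the last $j$ signals approaches it as $j\to\infty$.

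Memory transitions depend on the state of the world only through the signals. So the log odds given past signals *and* the memory states up to $m_t$ obey the same recursion as $u_t$, and therefore equal $u_t$. This gives (2).

Finally, $u_t$ lies in the closure $\bar I$. If $\bar u\ge1$, then $F_H(\bar I)\supseteq[0,\bar u]$ and $F_L(\bar I)\supseteq[-\bar u,0]$. The sets $F_w(\bar I)$ with $|w|=j$ then cover $\bar I$, and their lengths tend to zero as $j\to\infty$. Every word has positive probability. □

The beliefs that matter are those from which some sequence of signals leads to exact indifference. Define
$$Z:=\{u\in I: F_w(u)=0\text{ for some word }w,\text{ possibly empty}\}.$$
Let $N(\alpha,\gamma)$ be the least $n$ with $e_n=e_\infty$, and set $N=\infty$ if there is none.

**Theorem 1.** *For all $\alpha\in(0,\frac12)$ and $\gamma\in(\frac12,1)$, we have $N(\alpha,\gamma)=|Z|+1$. In addition:*

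*(a) If $\alpha\ge\gamma(1-\gamma)$, then $N=2$. Otherwise $N$ is either infinite, or even and at least six.*

*(b) For every $\gamma$ and every integer $j\ge2$, some $\alpha$ has $N=2j+2$. In particular, $N=6$ when $\alpha(1-\alpha)/(1-2\alpha)=\gamma(1-\gamma)$.*

*(c) If $\alpha<\gamma(1-\gamma)$ and $\alpha$ is transcendental over $\mathbb Q(\gamma)$, then $N=\infty$. Given $\gamma$, this covers all but countably many $\alpha<\gamma(1-\gamma)$.*

**Proof.** Suppose that $Z$ is finite, and take as memory states the $|Z|+1$ intervals that make up $I\setminus Z$. The image of such an interval under $F_H$ or $F_L$ avoids $Z$, so it lies in a single interval. This defines deterministic transitions. Since $0\in Z$, the sign of $u$ is constant on each interval, and this defines the actions. The system imitates a Bayesian who starts in the initial interval, so $N\le|Z|+1$.

If $\bar u\le1$, then the preimages $\pm1$ of $0$ lie outside $I$, so $Z=\{0\}$. One memory state has error rate $\frac12>e_\infty$, and hence $N=2$.

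Now let $\bar u>1$, and take a steady state with $e=e_\infty$. By (2), the action almost surely follows the sign of $u_t$ whenever $u_t\neq0$. Fix a finite $Z'\subseteq Z$. By Lemma 2, for each interval of $I\setminus Z'$ there is a memory state that occurs with positive probability while $u_t$ lies in that interval.

Suppose that two intervals share such a state $m$. Choose $z\in Z'$ between them and a word $w$ with $F_w(z)=0$. Choose a state $m'$ that is reached from $m$ along $w$ with positive probability. The word $w$ has probability at least $q^{|w|}$ after any history, and $F_w$ is strictly increasing. So $m'$ occurs with positive probability together with negative log odds, and also together with positive log odds. This is a contradiction. There are therefore at least $|Z'|+1$ memory states, which proves that $N=|Z|+1$.

*(a)* The set $Z$ is symmetric and contains $0$, so $N$ is even when it is finite. If $\bar u>1$, then $\pm1\in Z$. Also $F_H(0)<1<F_H(1)$, so $F_H^{-1}(1)$ is a point of $Z$ in $(0,1)$. Thus $|Z|\ge5$.

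*(b)* Let $z_i:=F_H^i(0)$, a sequence that increases to $\bar u$. The number $z_j$ is continuous in $\alpha$. It tends to $j$ as $\alpha\to0$, and it is below one at $\alpha=\gamma(1-\gamma)$. Choose $\alpha$ with $z_j=1$, so that $\bar u>1$.

We claim that $\bar u\le2$, or equivalently that $f(3)\le2$. Recall that $f(u)/u$ is nonincreasing for $u>0$. If $z_1\le\frac12$, then $f(3)\le3z_1\le2$. Otherwise $f(3)\le3f(1+z_1)/(1+z_1)=3z_2/(1+z_1)\le2$.

Each of the points $0,\pm z_1,\dots,\pm z_j$ lies in $Z$, because $F_L(z_j)=0$. The preimages of $0$ are $\pm z_j$. For $i\ge1$, the preimages of $z_i$ are $z_{i-1}$ and $z_{i-1}+2\notin I$, and those of $-z_i$ are symmetric. So $Z$ has exactly these $2j+1$ points.

For the case $j=2$, use the coordinate $g=2\rho-1$, and put $\theta=1-2\alpha$ and $\sigma=2\gamma-1$. The two updates become $g\mapsto\theta(g\pm\sigma)/(1\pm\sigma g)$, and $u=1$ becomes $g=\sigma$. The equation $z_2=1$ reads $\theta(1+\theta)=1+\theta\sigma^2$, which is the stated curve.

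*(c)* In the same coordinate, the inverse updates are
$$G_H(g)=\frac{g-\sigma\theta}{\theta-\sigma g},\qquad G_L(g)=\frac{g+\sigma\theta}{\theta+\sigma g}.$$
For a word $w=w_1\cdots w_j$, put $g_w:=G_{w_1}\circ\dots\circ G_{w_j}(0)$. Regard $g_w$ as a rational function of $\theta$ with coefficients in $\mathbb Q(\gamma)$.

By induction, its value at $\theta=0$ is $0$ for the empty word, is $-\sigma$ or $-1/\sigma$ if $w_1=H$, and is $\sigma$ or $1/\sigma$ if $w_1=L$. So $g_w$ determines the first letter of $w$. Since $G_H$ and $G_L$ are invertible, it determines the whole word. If $\theta$ is transcendental over $\mathbb Q(\gamma)$, distinct words therefore give distinct numbers $g_w$.

When $\bar u>1$, we have $F_H(I)\cup F_L(I)=I$. Hence there are words $w$ of every length for which $F_w$ vanishes somewhere in $I$. These zeros are distinct, so $Z$ is infinite. □

The curve in part (b) is also a boundary of the region in Theorem 4 of Monte and Said. On it, their four-state memory exactly ties with the two-state memory, while a six-state memory is fully optimal. The curves $z_j=1$ are nonlinear analogues of the golden-ratio and multinacci bases in the theory of non-integer expansions.

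## 4. Bounded Memory in Stable Environments

Since exact optimality is usually out of reach, we turn to the size of the loss. It is convenient to work with
$$E_n:=\frac{e_n}{1-2e_n},\qquad\text{so that}\qquad e_n=\frac{E_n}{1+2E_n}.$$
For $v>0$ and $0\le d<2$, define
$$\Psi(v):=\frac1{\lambda^v-1},\qquad
W(d):=\begin{cases}\dfrac{d}{2\gamma-1}&\text{if }0\le d\le1,\\[2ex] \dfrac{1}{(1-\gamma)(\lambda^{2-d}-1)}&\text{if }1\le d<2.\end{cases}$$
Writing $k:=(n-1)/2$, let
$$\Phi_n:=\min_{0<v<n-1}\Big\{\Psi(v)+\beta k\,W(v/k)\Big\}. \tag{3}$$

The two terms have a simple interpretation. Suppose that the memory states carry log odds spaced $d=v/k$ apart, from $-v$ to $v$. The first term is the cost of never being more confident than $v$. One signal is worth one unit of log odds, so a spacing $d>1$ requires a distortion. The decision maker obtains it by responding to contrary signals with probability only $\lambda^{1-d}$. After a switch, she then drifts toward the correct action at speed $p\lambda^{1-d}-q=1/W(d)$, and she has $k$ steps to go. The second term is the cost of this delay. The next theorem shows that no memory system does appreciably better.

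**Definition.** A *ladder* is a memory system with ordered states that either stays put or moves up one state after $H$, and either stays put or moves down one state after $L$.

**Theorem 2.** *Fix $\gamma\in(\frac12,1)$. There are constants $C$ and $\alpha_0>0$, depending only on $\gamma$, such that for all $\alpha<\alpha_0$ and all $n\ge2$,*
$$\Big(1-\frac C\Lambda\Big)\Phi_n\ \le\ E_n\ \le\ \Big(1+\frac C\Lambda\Big)\Phi_n .$$
*The upper bound is achieved by an explicit symmetric ladder with at most $n$ states.*

**Proof.** See the appendix. □

In particular, the restriction to symmetric and monotone systems made by Monte and Said is asymptotically harmless at every memory size. Evaluating (3) yields the thresholds described in the introduction.

**Theorem 3.** *Fix $\gamma$, let $\alpha\to0$, and let $n\ge2$ depend on $\alpha$.*

*(a) If $\dfrac{\alpha n^2\lambda^{n-1}}{4(1-\gamma)}\to\xi\in[0,\infty]$, then*
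$$(1+\lambda^{n-1})\,e_n\ \to\ \inf_{z>0}\Big\{\exp(z)+\frac\xi z\Big\}.$$
*This limit equals one if and only if $\xi=0$.*

*(b) If $n/\Lambda\to c\in[0,\infty]$, then*
$$\frac{e_n}{e_\infty}\ \to\ K(c):=\begin{cases}\infty&\text{if }c\le1,\\[1ex] \dfrac{c(\lambda-1)}{2(\lambda^{2-2/c}-1)}&\text{if }1<c<2,\\[2ex] 1&\text{if }c\ge2.\end{cases}$$
*Moreover, $K(c)>1$ for $c<2$.*

*(c) We have $e_n-e_\infty=O(\alpha)$ if and only if $n\ge2\Lambda-O(1)$.*

**Proof.** See the appendix. □

Part (c) is the stable-world counterpart of the two-state theorem. A Bayesian's log odds range over roughly $[-\Lambda,\Lambda]$, and a decision maker who wants nearly the same payoff needs one state for each unit of this range.

Part (b) shows that she can give up almost half of these states and still keep her error rate within a constant factor of the Bayesian's. The ladder that does so discounts contrary signals throughout its range. This differs from the three-state optimum of Monte and Said, which randomizes only at its extreme states. For example, let $\gamma=\frac34$ and $n\sim\frac32\Lambda$. Away from its center and its ends, our ladder follows almost every confirming signal but only about 69 percent of contrary ones. In the limit it makes about 39 percent more mistakes than a Bayesian, and no system of the same size makes fewer.

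## 5. Conclusion

In the symmetric binary model, two memory states match a Bayesian exactly when $\alpha\ge\gamma(1-\gamma)$. Below that threshold, exact optimality takes at least six states and typically no finite number is enough. Approximate optimality is much cheaper. For fixed $\gamma$ and small $\alpha$, the one-dimensional problem (3) gives the value of every memory size, and $2\log_\lambda(1/\alpha)-O(1)$ states are necessary and sufficient for a loss of order $\alpha$.

Some questions remain. Theorem 2 is asymptotic, its constants depend on $\gamma$, and it does not identify an exactly optimal system. Theorem 1 does not list every exceptional parameter at which $N$ is finite. Our covering argument also uses the symmetry of the signals, so richer signal structures will need further ideas.

## Appendix

Throughout, $C$ denotes a positive constant that depends only on $\gamma$ and may change from line to line. We take $\alpha$ to be small in terms of $\gamma$ alone.

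We have
$$-\Psi'=\Psi(1+\Psi)\ln\lambda,\qquad W'=W(1+qW)\ln\lambda\ \text{ on }(1,2).$$
The functions $\Psi$ and $W$ are convex. For $W$, this uses $W'(1+)=W(1)\lambda\ln\lambda/(\lambda-1)>W(1)=W'(1-)$.

The objective in (3) is convex and diverges at both ends of its domain. Let $v$ be its minimizer. By the first-order condition, $W$ has a subgradient $A$ at $v/k$ such that
$$\beta A=\Psi(v)(1+\Psi(v))\ln\lambda. \tag{4}$$
Put $B:=Av/k-W(v/k)$. Then $W(z)\ge Az-B$ for all $z\in[0,2)$, and taking $z=0$ shows that $B\ge0$. Also
$$\Phi_n=\Psi(v)+\beta Av-\beta Bk. \tag{5}$$
Finally, put
$$d:=\max\{1,v/k\},\qquad \eta:=\beta W(d),\qquad V:=2A-B.$$

**Lemma 3.** *The following hold.*

*(i) If $v\le k$, then $|v-\Lambda|\le C$. In all cases $v\ge\frac12$.*

*(ii) $0<\beta V\le C\eta$.*

*(iii) $\eta\le C\Phi_n/\Lambda$.*

*(iv) If $v>k$, then $\eta\lambda^v\le1$.*

**Proof.** (i) If $v\le k$, then $W(1)\le A\le W'(1+)$, and (4) gives $|v-\Lambda|\le C$. Otherwise $v>k\ge\frac12$.

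(ii) We have $V=W(v/k)+A(2-v/k)>0$. If $v<k$, then $V=2W(1)$. Otherwise $A\le W'(d+)$. With $z=(2-d)\ln\lambda$, this gives
$$V\le W(d)\Big(1+\frac{z}{1-\exp(-z)}\Big)\le(2+\ln\lambda)W(d).$$

(iii) When $v>k$, condition (4) reads
$$\eta\,(1+qW(d))=\Psi(v)(1+\Psi(v)). \tag{6}$$
If $v\ge\Lambda/4$, then $\Phi_n\ge\beta kW(v/k)=\eta v/d\ge\eta\Lambda/8$. If $v<\Lambda/4$, then $v>k$ by (i). Now (6) gives $q\eta^2\le\beta\Psi(v)(1+\Psi(v))=\beta\lambda^v\Psi(v)^2$, so $\eta\le C\alpha^{3/8}\Phi_n$.

(iv) By (6), $\eta\lambda^v=(1+\Psi(v))^2/(1+qW(d))$. If $v\ge\Lambda/4$, the numerator tends to one as $\alpha\to0$, while the denominator is at least $1+qW(1)$. If $v<\Lambda/4$, the numerator is at most $(1+\Psi(\frac12))^2$. In that case (6) gives $W(d)(1+qW(d))\ge\alpha^{1/4}/\beta$, so the denominator tends to infinity. □

The next lemma constructs the ladders. We choose the steady state first and derive the transition probabilities from it.

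**Lemma 4.** *Let $j\ge2$ be an integer and let $d'\in[1,2)$. Put $v':=(j-1)d'/2$ and $\eta':=\beta W(d')$. If $\eta'\lambda^{v'}\le1$, then some symmetric ladder with at most $j$ states has*
$$\frac e{1-2e}\le\Psi(v')+\eta'\Big(\frac{j-1}2+C\Big).$$

**Proof.** Take the $j$ points $u_i$ spaced $d'$ apart from $-v'$ to $v'$, and let $r_i:=\lambda^{u_i}$. We choose symmetric weights $\pi_i>0$ such that
$$\sum_{u_i>0}\pi_i(r_i-1/r_i)=1,$$
as follows. Give weight $\eta'$ to the central point, if there is one, and then to successive pairs $\pm u_i$ moving outward. Stop at the first pair that would bring the sum to one or more, or at the pair $\pm v'$ if that comes first. Give this last pair the weight that makes the sum exactly one, and discard any points beyond it. All retained points other than the two ends have weight $\eta'$. All points other than $\pm v'$ have weight at most $\eta'$.

Define
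$$x_i:=\pi_i(1+r_i),\qquad y_i:=\pi_i(1+1/r_i),\qquad \Delta_i:=\sum_{i'>i}(x_{i'}-y_{i'}).$$
By symmetry, $x$ and $y$ have the same total mass $S$. Also $0<\Delta_i\le1$ for every $i$ below the top. Let
$$\varphi^H(i,i+1):=\frac{\eta'\Delta_i\,(1+\lambda^{1-d'}/r_i)}{y_i},\qquad
\varphi^L(i+1,i):=\frac{\eta'\Delta_i\,(\lambda^{1-d'}+1/r_{i+1})}{y_{i+1}},$$
and put the remaining probability on staying. These rules are symmetric.

Since $\lambda^{1-d'}\le1$, the two numbers are at most $\eta'\Delta_i/\pi_i$ and $\eta'\Delta_i/\pi_{i+1}$ respectively. For a move out of an interior state, the bound is at most one. For a move out of an end state with weight $\pi$ and log odds $\pm u$, we have $\Delta_i=\pi(\lambda^u-\lambda^{-u})$. The bound is then at most $\eta'\lambda^{v'}\le1$. So the ladder is well defined.

Using $r_{i+1}=\lambda^{d'}r_i$ and $p=q\lambda$, we find
$$p\,x_i\varphi^H(i,i+1)-q\,x_{i+1}\varphi^L(i+1,i)=\eta'\Delta_i(p\lambda^{1-d'}-q)=\beta\Delta_i,$$
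$$p\,y_{i+1}\varphi^L(i+1,i)-q\,y_i\varphi^H(i,i+1)=\eta'\Delta_i(p\lambda^{1-d'}-q)=\beta\Delta_i.$$
These are the equations (1) summed over the states above $i$. Hence $(x/S,y/S)$ is a steady state.

Guess $H$ exactly when $u_i>0$. Then $1-2e=\sum_i(x_i-y_i)_+/S=1/S$, and so
$$\frac e{1-2e}=\frac12\sum_i\min\{x_i,y_i\}.$$
If the points $\pm v'$ are retained, each has $\min\{x_i,y_i\}=|x_i-y_i|\Psi(v')\le\Psi(v')$. There are at most $j-2$ other points, and each has $\min\{x_i,y_i\}\le\eta'(1+\lambda^{-|u_i|})$. Since $\sum_i\lambda^{-|u_i|}\le2\lambda/(\lambda-1)$, the bound follows. □

For the lower bound, fix an optimal $n$-state system and its steady state $(x,y)$. Discard the states that have probability zero. The stationarity equations give $x,y\ge\alpha(x+y)$, so we may define
$$u(m):=\log_\lambda\frac{x(m)}{y(m)},\qquad \Delta(\tau):=\sum_{m:\,u(m)>\tau}\big(x(m)-y(m)\big),\qquad D:=\Delta(0)=1-2e_n .$$
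Following the last signal has error rate below $\frac12$. Hence $D>0$, and the extreme values of $u$ satisfy $u_{\min}<0<u_{\max}$. The function $\Delta$ is at most $D$, is positive on $[u_{\min},u_{\max})$, and is nonincreasing on $[0,\infty)$. Let
$$\kappa(z):=\begin{cases}p(1-\lambda^{-z})&\text{if }0\le z\le1,\\ q(\lambda^{2-z}-1)&\text{if }1\le z\le2,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 5.** *For every real $\tau$,*
$$\beta\Delta(\tau)\le\sum_m y(m)\,\kappa\big(\tau+1-u(m)\big). \tag{7}$$
*Consequently, consecutive values of $u$ differ by less than two.*

**Proof.** Let $r:=\lambda^\tau$ and $R:=\{m:u(m)>\tau\}$. Write $\delta^s(m):=\varphi^s(m,R)-\mathbf 1_R(m)$. Summing $(xP-x)-r(yQ-y)$ over $R$ and using (1) gives
$$\beta(1+r)\Delta(\tau)=\sum_m\Big[\big(px(m)-rqy(m)\big)\delta^H(m)+\big(qx(m)-rpy(m)\big)\delta^L(m)\Big].$$

If $m\notin R$, then $\delta^s(m)\in[0,1]$ and the second coefficient is negative. The summand is then at most $(px(m)-rqy(m))_+$.

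If $m\in R$, then $\delta^s(m)\in[-1,0]$ and the first coefficient is positive. The summand is then at most $(rpy(m)-qx(m))_+$.

In both cases the bound equals $r\,y(m)\kappa(\tau+1-u(m))$. Dividing by $r$, and using $\Delta\ge0$, gives (7).

If consecutive values $u'<u''$ differed by two or more, then at $\tau=u'+1$ the left side of (7) would be positive and the right side zero. □

We next select inequalities from (7) that can be added without counting any memory state more than once. Put $\tau_0:=u_{\max}$. As long as $\tau_i\ge2$, let $u_i^-$ be the largest value of $u$ strictly below $\tau_i$, and set
$$d_i:=\max\{1,\tau_i-u_i^-\},\qquad \tau_{i+1}:=\tau_i-d_i .$$
By Lemma 5, $d_i\in[1,2)$. The process stops at an index $J\ge0$ with $0<\tau_J<2$. For $i<J$, define
$$\chi_i(u):=W(d_i)\,\kappa(\tau_i-u),\qquad \Delta_i:=\Delta(\tau_i-1).$$
The function $\chi_i$ vanishes outside $(\tau_i-2,\tau_i)$, which is a subset of $(0,\infty)$.

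**Lemma 6.** *For every $i<J$, the interval $[\tau_{i+1},\tau_i)$ contains a value of $u$, and*
$$\sum_m y(m)\chi_i(u(m))\ge\beta W(d_i)\Delta_i,\qquad \int_{\tau_{i+1}}^{\tau_i}\Delta\le d_i\Delta_i .$$
*Moreover, $\sum_{i<J}\chi_i(u(m))\le1$ for every memory state $m$.*

**Proof.** The interval contains $u_i^-$, and the first inequality is (7) at $\tau=\tau_i-1$. If $d_i=1$, the second inequality holds because $\Delta$ is nonincreasing. If $d_i>1$, it holds because $\Delta$ is constant on $[\tau_{i+1},\tau_i)$.

For the last claim, note that $W=1/\kappa$ on $[1,2)$. Let $i<J$ be the largest index with $\tau_i>u(m)$; if there is none, the sum is zero. Put $z:=\tau_i-u(m)$. Since $z\ge\tau_i-u_i^-$ and the $\tau$'s are at least one apart, only $\chi_i$ and $\chi_{i-1}$ can be nonzero at $u(m)$.

If $z\ge1$, then $\chi_{i-1}$ vanishes there and $z\ge d_i$. So the sum is $\kappa(z)/\kappa(d_i)\le1$.

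If $z<1$, then $d_i=1$. For $d'\in[1,2)$, the ratio
$$\frac{\kappa(z+d')}{\kappa(d')}=\Big(\lambda^{-z}-(1-\lambda^{-z})\Psi(2-d')\Big)_+$$
is nonincreasing in $d'$. The sum is therefore at most $(\kappa(z)+\kappa(z+1))/\kappa(1)$. This equals one, because $\kappa(z)+\kappa(z+1)=p-q=\kappa(1)$. □

**Proof of Theorem 2.** By Lemma 3(iii), it suffices to show that $|E_n-\Phi_n|\le C\eta$.

*Upper bound.* If $v>k$, Lemma 3(iv) allows us to apply Lemma 4 with $j=n$ and $d'=d$. This gives $E_n\le\Phi_n+C\eta$.

If $v\le k$, then $d=1$ and $|v-\Lambda|\le C$. Let $v'$ be the largest multiple of $\frac12$ such that $v'\le v$ and $\eta\lambda^{v'}\le1$. Then $|v'-\Lambda|\le C$, so $\Psi(v')\le C\eta$. Apply Lemma 4 with $d'=1$ and $j=2v'+1\le n$. It gives $E_n\le\eta v+C\eta\le\Phi_n+C\eta$.

*Lower bound.* By (4), the tangent to $\Psi$ at $v$ is
$$T(u):=\Psi(v)+\beta A(v-u)=\Psi(v)\big[1+(1+\Psi(v))(v-u)\ln\lambda\big].$$
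For $u>0$, let $\varepsilon(u):=T(u)_+/\Psi(u)$, which lies in $[0,1]$ by convexity. Let $\varepsilon_i$ be the supremum of $\varepsilon$ over $(\tau_i-2,\tau_i)$.

The function $\varepsilon$ vanishes for $u\ge v+1/\ln\lambda$. For $u\le v$, we have $\Psi(v)/\Psi(u)\le\lambda^{u-v}$ and $\Psi(v)\le\Psi(\frac12)$, so that $\varepsilon(u)\le\lambda^{u-v}(1+C(v-u))$. Since the $\tau_i$ are at least one apart,
$$\sum_{i<J}\varepsilon_i\le C. \tag{8}$$

We split $\sum_{u(m)>0}y(m)$ into two parts, using the weights $\varepsilon$ and $1-\varepsilon$. For the first part, note that $y(m)=(x(m)-y(m))\Psi(u(m))$ when $u(m)>0$. Therefore
$$\sum_{u(m)>0}\varepsilon(u(m))\,y(m)\ \ge\sum_{u(m)>0}(x(m)-y(m))\,T(u(m))\ =\ D\big(\Psi(v)+\beta Av\big)-\beta A\int_0^\infty\Delta .$$

For the second part, we use Lemma 6, the bounds $W(d_i)\ge Ad_i-B$ and $\Delta_i(Ad_i-B)\le DV$, and (8):
$$\begin{aligned}
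\sum_{u(m)>0}\big(1-\varepsilon(u(m))\big)y(m)
&\ge\sum_{i<J}(1-\varepsilon_i)\sum_m y(m)\chi_i(u(m))\\
&\ge\beta\sum_{i<J}(1-\varepsilon_i)\,\Delta_i\,(Ad_i-B)\\
&\ge\beta\sum_{i<J}\big(Ad_i\Delta_i-BD-\varepsilon_iDV\big)\\
&\ge\beta A\int_{\tau_J}^\infty\Delta-\beta BDJ-C\beta DV .
\end{aligned}$$

Write $\tau:=\tau_J$. Adding the two parts and using $\int_0^\tau\Delta\le D\tau$ gives
$$\sum_{u(m)>0}y(m)\ \ge\ D\big[\Psi(v)+\beta Av-\beta(A\tau+BJ)-C\beta V\big]. \tag{9}$$
Exchanging the roles of $H$ and $L$ gives the same bound for $\sum_{u(m)<0}x(m)$, with some $J'\ge0$ and $\tau'\in(0,2)$ in place of $J$ and $\tau$.

It remains to count memory states. Suppose that $\nu$ states have $u(m)\in(-\tau',\tau)$. By Lemma 5, $\tau+\tau'\le2(\nu+1)$. By Lemma 6, there are at least $J$ states with $u(m)\in[\tau,u_{\max})$ and at least $J'$ states with $u(m)\in(u_{\min},-\tau']$. Including states at the two extreme values, we get $n\ge J+J'+\nu+2$. Hence $J+J'\le2k-(\tau+\tau')/2$, and
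$$A(\tau+\tau')+B(J+J')\ \le\ 2Bk+\tfrac12V(\tau+\tau')\ \le\ 2Bk+2V .$$

By Lemma 1, $2e_n$ is at least the sum of the left sides of (9) and its counterpart. Dividing by $2D$, and using (5) and Lemma 3(ii), we obtain
$$E_n\ \ge\ \Psi(v)+\beta Av-\beta Bk-C\beta V\ \ge\ \Phi_n-C\eta. \qquad\square$$

**Proof of Theorem 3.** (a) By passing to subsequences, we may assume that $n$ is constant or tends to infinity. If $n$ is constant, then $\xi=0$ and $\Phi_n\to\Psi(n-1)$. Theorem 2 then gives $e_n\to1/(1+\lambda^{n-1})$.

Now let $n\to\infty$. The constant case and monotonicity in $n$ give $e_n\to0$, so $e_n\sim\Phi_n$. Substitute $v=2k-z/\ln\lambda$ in (3), and multiply by $\lambda^{n-1}$. For fixed $z>0$ and large $n$, the two terms become
$$\frac{\lambda^{n-1}}{\lambda^{n-1}\exp(-z)-1}\to\exp(z)\qquad\text{and}\qquad\frac{\beta k\lambda^{n-1}}{q(\exp(z/k)-1)}\to\frac\xi z .$$
On the whole domain, the first term is at least one and increasing in $z$, and the second is positive and decreasing in $z$. These properties and the pointwise limits imply that the minima converge to the stated infimum.

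(b) Fix $\epsilon>0$ and suppose that $n\ge(1+\epsilon)\Lambda$. The implied constants in this paragraph may depend on $\epsilon$. Since $A\ge W(1)$, condition (4) gives $v\le\Lambda+O(1)$. Thus $v/k$ and $\Lambda/k$ are bounded away from two, so they lie in a range where $W$ has bounded slope. In particular $A$ is bounded, and (4) gives $v=\Lambda+O(1)$. It follows that $\Phi_n=\beta kW(\Lambda/k)+O(\alpha)=O(\alpha\Lambda)$. By Theorem 2,
$$e_n=\alpha kW(\Lambda/k)+O(\alpha)\qquad\text{uniformly in }n\ge(1+\epsilon)\Lambda. \tag{10}$$

Letting $n\to\infty$ and using Lemma 2 gives $e_\infty=\alpha\Lambda W(1)+O(\alpha)$. For $1<c<\infty$, the ratio $e_n/e_\infty$ therefore tends to $(c/2)W(2/c)/W(1)=K(c)$. The same estimates give the limit one when $c=\infty$. For $1<c<2$, we have $K(c)>1$ because $W$ is convex and $W'(1+)>W(1)$. Finally, $K(c)\to\infty$ as $c\downarrow1$, so the case $c\le1$ follows from monotonicity in $n$.

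(c) For $n\ge\frac32\Lambda$, (10) gives
$$e_n-e_\infty=\alpha\big[kW(\Lambda/k)-\Lambda W(1)\big]+O(\alpha).$$
The bracket is zero when $k\ge\Lambda$. When $k<\Lambda$, it lies between two positive constant multiples of $\Lambda-k$, because $W'(1+)>W(1)$ and $\Lambda/k$ is bounded away from two. For $n<\frac32\Lambda$, monotonicity in $n$ shows that $(e_n-e_\infty)/\alpha\to\infty$. Since $n=2k+1$, the claim follows. □
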